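\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\up}{up}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Pivot and Convergence Bounds for ILU Preconditioning Based on the FAPINV Algorithm}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Salkuyeh, Rafiei and Roohani proved that the forward FAPINV algorithm does not break down on H-matrices, and derived from it the preconditioner ILUFF. We weaken the hypothesis of their theorem and strengthen its conclusion. Let $\mu$ be the spectral radius of the entrywise modulus of the Jacobi matrix, so that H-matrices are those with $\mu<1$. For every nonsingular matrix with $\mu\le1$, whatever is discarded during the algorithm, each incomplete pivot has at least half the modulus of the exact pivot. Neither the bound on $\mu$ nor the factor one half can be improved. For $\mu<1$, the stationary iteration defined by ILUFF converges with factor at most $\mu$, and at most $\mu^2$ if all multipliers are stored. Finally, consider matrices scaled to unit diagonal and entries of modulus at most one, with at most $m$ off-diagonal nonzeros per row. For $0<\mu<1$ and drop tolerance $0<\tau<1$, the worst convergence factors of the two variants, over all dimensions, are exactly $\min\{\mu,\tau^\gamma\}$ and $\min\{\mu^2,\tau^\gamma\}$, where $\gamma=\log(1/\mu)/\log(m/\mu)$.
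\end{abstract}

\section{Introduction}

We are concerned with the iterative solution of
\begin{equation}\label{sys}
Ax=b,
\end{equation}
where $A=(a_{ij})\in\mathbb{C}^{n\times n}$ is nonsingular and has nonzero diagonal entries. A preconditioner $K\approx A$ defines the iteration
\begin{equation}\label{iter}
x_{k+1}=x_k+K^{-1}r_k,\qquad r_k=b-Ax_k,
\end{equation}
whose convergence factor is the spectral radius $\rho(I-K^{-1}A)$. In practice (\ref{iter}) is accelerated by a Krylov method. For instance, full right preconditioned GMRES with the same $x_0$ has residual 2-norms no larger than those of (\ref{iter}) \cite{Saad}. For any construction of $K$ one therefore asks whether it can be completed, and how small $\rho(I-K^{-1}A)$ is.

Moduli of matrices and inequalities between them are taken entrywise. Put
\[
\Delta=\diag(a_{11},\ldots,a_{nn}),\qquad B=I-\Delta^{-1}A,\qquad \mu(A)=\rho(|B|).
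\]
The comparison matrix of $A$ is $\hat A=|\Delta|(I-|B|)$. The matrix $A$ is an H-matrix if $\mu(A)<1$, and an M-matrix if in addition $A=\hat A$. Matrices with $\mu(A)=1$ form the mixed class of general H-matrices \cite{Bru}. Every weakly diagonally dominant $A$ satisfies $\mu(A)\le1$.

For the classical incomplete LU (ILU) factorization, Meijerink and van der Vorst \cite{MV} proved existence and convergence for M-matrices, the latter by showing that $K^{-1}\ge0$ and $K-A\ge0$. Extensions to H-matrices are given in \cite{Mant,VSM,Mess,KY}. The effect of a drop tolerance is usually described through the entries of $K-A$; see \cite{LMS} for a recent analysis.

A second family of preconditioners approximates the triangular factors of $A^{-1}$. It contains AINV \cite{BMT,BT}, which exists for H-matrices, and FAPINV \cite{Luo,Zhang}. Such a process also produces an ILU factorization from its multipliers. This is the basis of the RIF preconditioner of Benzi and T\r{u}ma \cite{RIF}, and Bollh\"ofer and Saad \cite{BS} studied the relation between the two families.

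Lee and Zhang \cite{LZ} proved that the backward FAPINV algorithm exists for M-matrices. The work closest to ours is that of Salkuyeh, Rafiei and Roohani \cite{SRR} on the forward algorithm, FFAPINV. Their Theorem 3 states that, for a real H-matrix, the pivots $1/d_j$ computed for $A$ and $1/\hat d_j$ computed for $\hat A$ satisfy
\begin{equation}\label{old}
|1/d_j|\ge 1/\hat d_j>0 .
\end{equation}
They named the associated ILU factorization ILUFF and examined its convergence experimentally. Further dropping rules are compared in \cite{RS}, and another existence theorem for approximate inverses of H-matrices is in \cite{Cerdan}. We know of no convergence theorem for ILUFF. The argument of \cite{MV} does not cover it, because $K-A$ may have negative entries even for an M-matrix.

The present paper improves (\ref{old}) as follows. All statements refer to exact arithmetic.
\begin{enumerate}
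\item If $\mu(A)\le1$, then FFAPINV does not break down, whatever it discards, and each pivot has at least half the modulus of the exact pivot of $A$ itself (Theorem \ref{piv}). The full bound implies (\ref{old}), and it remains effective when the right side of (\ref{old}) tends to zero.
\item If $\mu(A)<1$, then ILUFF satisfies $\rho(I-K^{-1}A)\le\mu(A)$. The bound becomes $\mu(A)^2$ if all multipliers are stored (Theorem \ref{conv}).
\item For suitably scaled H-matrices with a bounded number of nonzeros per row, we determine the exact worst-case convergence factor as a function of the drop tolerance (Theorems \ref{tol} and \ref{exact}).
\end{enumerate}

Some ingredients are borrowed. The term-by-term comparison of $A$ with $\hat A$ comes from \cite{BMT,SRR}. Proving convergence by regrouping the series $\sum B^k$ is the idea of walk-sum analysis \cite{CJW}. The interpolation inequality used for small entries is standard in nonlinear approximation \cite{DeV}. Our main new tool is a formula for the preconditioned error of ILUFF that is free of cancellation (Lemmas \ref{ident} and \ref{series}).

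Section 2 describes the algorithm. Section 3 treats existence and section 4 treats convergence. Examples marking the limits of the results are in section 5, and section 6 concludes.

\section{A review of the FFAPINV and ILUFF algorithms}

Let $A_{*j}$ and $A_{j*}$ be the $j$th column and row of $A$, and let $e_j$ be the $j$th unit vector. FFAPINV builds a unit upper triangular $Z$ with columns $z_j$, a unit lower triangular $W$ with rows $w_j$, and $D=\diag(d_1,\ldots,d_n)$, such that $A^{-1}\approx ZDW$. Its multipliers form the factors of the ILUFF preconditioner
\[
K=LD^{-1}U .
\]
We state the algorithm with all dropping decisions left open.

\bigskip
\noindent\underline{\textbf{Algorithm 1:} FFAPINV and ILUFF with arbitrary dropping}
\begin{enumerate}\setlength{\itemsep}{-2pt}
\item $L:=I$, $U:=I$
\item For $j=1,\ldots,n$, Do
\item \quad $z_j:=e_j$; \ $w_j:=e_j^T$
\item \quad For $i=1,\ldots,j-1$, Do
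\item \qquad $\alpha_i^{(j)}:=d_iw_iA_{*j}$; \ $\beta_i^{(j)}:=d_iA_{j*}z_i$
\item \qquad Store $U_{ij}:=\alpha_i^{(j)}$ or \emph{drop} it ($U_{ij}:=0$); likewise for $L_{ji}:=\beta_i^{(j)}$
\item \qquad Perform or \emph{skip} $z_j:=z_j-U_{ij}z_i$; likewise for $w_j:=w_j-L_{ji}w_i$
\item \qquad \emph{Erase} (set to zero) any of the first $j-1$ entries of $z_j$ and $w_j$
\item \quad EndDo
\item \quad $p_j:=w_jA_{*j}$; \ $d_j:=1/p_j$
\item EndDo
\item Return $Z,W,D,L,U$
\end{enumerate}

A breakdown is a zero pivot $p_j$. We use \emph{discard} for any of drop, skip and erase, and we call the list of all decisions in steps 6--8 a \emph{pattern}. A run that decides adaptively coincides with the run that follows its own pattern, completed arbitrarily after a breakdown. Results that hold for every pattern therefore hold for every adaptive rule. Note that a multiplier is used only if it is stored. Filtering $L$ and $U$ afterwards is not covered.

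A run \emph{has tolerance $\tau$} if every dropped multiplier, every multiplier of a skipped update and every erased entry has modulus at most $\tau$. The rules of \cite{SRR} have this property.
\begin{itemize}
\item FFAPINV$(\tau)$ drops the multipliers of modulus less than $\tau$ and skips nothing. It erases the entries of modulus less than $\tau$ when $i=j-1$.
\item ILUFF$_2(\tau)$ stores all multipliers and skips an update when its multiplier has modulus at most $\tau$. It erases the entries of modulus less than $\tau$ for every $i$. This is Algorithm 3 of \cite{SRR} as printed.
\item ILUFF$_1(\tau)$ is the same, except that the multipliers of modulus at most $\tau$ are dropped. The experiments of \cite{SRR} also apply the tolerance to $L$ and $U$.
\end{itemize}
In the bounds below, $\nu=1$ may always be taken, and $\nu=2$ may be taken if all multipliers are stored.

For a fixed pattern, let $A$ be replaced by $\Sigma A$, with $\Sigma$ diagonal and nonsingular. By induction on the steps, $Z$ and $U$ do not change, while $W,L,D$ become $\Sigma W\Sigma^{-1}$, $\Sigma L\Sigma^{-1}$, $D\Sigma^{-1}$. Thus $p_j/a_{jj}$, $K^{-1}A$ and
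\begin{equation}\label{defT}
T=I-DL^{-1}AU^{-1}=U(I-K^{-1}A)U^{-1}
\end{equation}
do not change. In the two lemmas and in the proofs of Theorems \ref{piv} and \ref{conv} we may therefore take
\[
A=I-B,\qquad B=E+F,
\]
with $E$ strictly lower and $F$ strictly upper triangular.

\section{Existence of the FFAPINV algorithm beyond H-matrices}

We begin with a formula for $T$. Let $\low(M)$ be the strictly lower triangular part of $M$, and let $\up(M)=M-\low(M)$. Define
\[
G=\low(EZ),\qquad H+Q=\up(WF),
\]
where $H$ is strictly upper triangular and $Q=\diag(q_1,\ldots,q_n)$. Steps 5 and 10 say that
\[
\beta_i^{(j)}=-(GD)_{ji},\qquad \alpha_i^{(j)}=-(DH)_{ij},\qquad D^{-1}=I-Q .
\]
Write $G=G'+G''$ and $H=H'+H''$, where $G',H'$ contain the entries at the positions of stored multipliers and $G'',H''$ contain those at the positions of dropped ones. Then
\[
L=I-G'D,\qquad U=I-DH' .
\]
Let the $j$th column of $X$ be the sum of the skipped updates $-U_{ij}z_i$ and of everything erased from $z_j$. Define the $j$th row of $Y$ in the same way from $w_j$. Then
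\begin{equation}\label{ZW}
Z=I+ZDH'-X,\qquad W=I+G'DW-Y,
\end{equation}
that is, $ZU=I-X$ and $LW=I-Y$.

\begin{lemma}\label{ident}
If Algorithm 1 runs to completion on $A=I-E-F$, then
\begin{equation}\label{res}
K-A=G''U+LH''+N,
\end{equation}
where $N=\low(EX+G'DH'')+\up(YF+G''DH')$. Consequently
\begin{equation}\label{V}
T=DV,\qquad V=L^{-1}G''+H''U^{-1}+L^{-1}NU^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $(EZ-G)DH'$ is upper triangular, and $G'D(WF-H)$ is strictly lower triangular. Inserting (\ref{ZW}) into the definitions of $G$ and $H+Q$ therefore gives
\begin{align*}
G&=E+\low(GDH')-\low(EX),\\
H+Q&=F+\up(G'DH)-\up(YF).
\end{align*}
Since $K=I-Q-G'-H'+G'DH'$, it follows that
\begin{align*}
K-A&=E+(F-Q)-G'-H'+G'DH'\\
&=G''+H''+G'DH'-\low(GDH')-\up(G'DH)+\low(EX)+\up(YF)\\
&=G''-\low(G''DH')+H''-\up(G'DH'')+\low(EX)+\up(YF).
\end{align*}
Now
\[
G''-\low(G''DH')=G''U+\up(G''DH'),\qquad
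H''-\up(G'DH'')=LH''+\low(G'DH''),
\]
which proves (\ref{res}). Finally, $T=DL^{-1}(K-A)U^{-1}$ by (\ref{defT}).
\end{proof}

Error terms of the form $G''U+LH''$ also occur in the factorizations of Tismenetsky \cite{Tis} and Kaporin \cite{Kap}. They need not be nonnegative for an M-matrix. For example, if $n=2$ and only $\alpha_1^{(2)}$ is discarded, then $(K-A)_{22}=-b_{21}b_{12}$. The next lemma shows that no negative terms are left in (\ref{V}).

Fix a pattern and regard the off-diagonal entries $b_{ij}$ of $B$ as indeterminates. Let $\mathcal P$ be the set of formal power series in them with nonnegative integer coefficients, and let $\mathcal P_0\subset\mathcal P$ consist of the series without constant term. We write $f\preceq g$ if $g-f\in\mathcal P$, and use this notation entrywise for matrices. The value of $f$ at a numerical matrix $C$ with zero diagonal is denoted by $f(C)$.

\begin{lemma}\label{series}
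For every pattern, Algorithm 1 can be carried out on $I-B$ in formal power series, and the following hold.
\begin{enumerate}
\item[(a)] The series $-\alpha_i^{(j)}$, $-\beta_i^{(j)}$, $q_j$, $d_j-1$ and, at every stage, the first $j-1$ entries of $z_j$ and $w_j$ belong to $\mathcal P_0$. They do not decrease in the order $\preceq$ when some discards are removed from the pattern.
\item[(b)] The entries of $G',G'',H',H'',X,Y$, $L^{-1}-I$, $U^{-1}-I$, $N,V,T$ belong to $\mathcal P_0$. The matrix $T$ has no terms of degree less than $\nu$, and
\begin{equation}\label{neu}
\sum_{k\ge0}B^k=\sum_{k\ge0}U^{-1}T^kDL^{-1}.
\end{equation}
\item[(c)] If $C$ is a complex matrix with zero diagonal and $\rho(|C|)<1$, then all these series converge absolutely at $C$. Algorithm 1 with this pattern does not break down on $I-C$, and it computes their values. Moreover, $\rho(T(|C|))<1$.
\end{enumerate}
\end{lemma}

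\begin{proof}
(a) We have
\[
-\alpha_i^{(j)}=d_i\sum_{k\le i}w_{ik}b_{kj},\quad
-\beta_i^{(j)}=d_i\sum_{k\le i}b_{jk}z_{ki},\quad
q_j=\sum_{k<j}w_{jk}b_{kj},\quad d_j=\sum_{r\ge0}q_j^r .
\]
The last series is well defined because $q_j$ has no constant term. Step 7 adds $(-U_{ij})z_i$ to $z_j$ and $(-L_{ji})w_i$ to $w_j$. All these operations preserve $\mathcal P$ and are monotone on it, and a discard replaces elements of $\mathcal P_0$ by zero. So (a) follows by induction on the steps.

(b) The first assertion follows from (a), the definitions, the finite expansions $L^{-1}=\sum_r(G'D)^r$ and $U^{-1}=\sum_r(DH')^r$, and Lemma \ref{ident}, whose proof is purely algebraic. If all multipliers are stored, then $G''=H''=0$ and
\[
V=L^{-1}\bigl(\low(EX)+\up(YF)\bigr)U^{-1},
\]
which has no terms of degree less than two. Inverting $A=LD^{-1}(I-T)U$ gives (\ref{neu}).

(c) Each of $U^{-1},D,L^{-1}$ is $\succeq I$, so (\ref{neu}) implies
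\[
D\preceq\sum_k B^k,\qquad \sum_kT^k\preceq\sum_kB^k .
\]
The series $\sum_k|C|^k$ converges. Hence each $d_j$ converges absolutely at $C$. So do the other series, because they are polynomials in the $b_{ij}$ and the $d_j$. Evaluation of absolutely convergent series respects sums and products. In particular $p_j(C)d_j(C)=1$, and by induction the values are the computed numbers. The second inequality shows that $\sum_kT(|C|)^k$ converges, so $\rho(T(|C|))<1$.
\end{proof}

Let $A_j$ be the leading principal submatrix of order $j$, with $\det A_0=1$. For a given pattern, let $\hat p_j$ be the $j$th pivot that Algorithm 1 computes for $\hat A$ with this pattern, and let $\hat\pi_j$ be the $j$th exact pivot of $\hat A$. If $\mu(A)=1$, we define them as the limits of the corresponding pivots of $|\Delta|(I-t|B|)$ as $t\uparrow1$. The proof below shows that these limits exist.

\begin{theorem}\label{piv}
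Let $A$ be nonsingular, with nonzero diagonal and $\mu(A)\le1$. Then the exact pivots $\pi_j=\det A_j/\det A_{j-1}$ exist and are nonzero, and Algorithm 1 does not break down for any pattern. Moreover $\hat\pi_j\ge0$ and
\begin{equation}\label{discs}
|p_j-a_{jj}|\le|a_{jj}|-\hat p_j,\qquad |p_j-\pi_j|\le\hat p_j-\hat\pi_j .
\end{equation}
In particular,
\begin{equation}\label{half}
\Bigl|\frac1{d_j}\Bigr|\ \ge\ \max\{\hat p_j,\ |\pi_j|+\hat\pi_j-\hat p_j\}\ \ge\ \frac{|\pi_j|+\hat\pi_j}{2}\ \ge\ \frac{|\pi_j|}{2}\ >\ 0 .
\end{equation}
\end{theorem}

\begin{proof}
Take $A=I-B$. Let $q_j$ be the series of the given pattern and $q_j^*$ that of the pattern without discards. By Lemma \ref{series}(a), $0\preceq q_j\preceq q_j^*$. For $0\le t<1$, Lemma \ref{series}(c) shows that $1-q_j^*(t|B|)$ is the reciprocal of a positive number. Monotone convergence gives
\[
q_j(|B|)\le q_j^*(|B|)\le1 .
\]
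Thus both series converge absolutely at $B$, and their values at $tB$ and at $t|B|$ are continuous for $t\in[0,1]$. In particular,
\[
\hat p_j=1-q_j(|B|),\qquad \hat\pi_j=1-q_j^*(|B|)\ge0 .
\]

Without discards, Lemma \ref{ident} gives an exact LDU factorization. Hence for $t<1$ the $j$th leading principal minor of $I-tB$ equals $\prod_{i\le j}(1-q_i^*(tB))$. By continuity this also holds at $t=1$. Since $\det A\ne0$, no factor vanishes there, and $\pi_j=1-q_j^*(B)\ne0$.

For the moment define $p_j=1-q_j(B)$. The inequalities
\[
|q_j(B)|\le q_j(|B|),\qquad |(q_j^*-q_j)(B)|\le(q_j^*-q_j)(|B|)
\]
are exactly (\ref{discs}). They imply $|p_j|\ge\hat p_j$ and $|p_j|\ge|\pi_j|+\hat\pi_j-\hat p_j$. Averaging the two gives the remaining bounds in (\ref{half}), so $p_j\ne0$.

It remains to check that these numbers are the computed pivots. Suppose this is true for the indices below $j$. The $j$th pivot computed for $I-tB$ is a fixed polynomial in the entries of $tB$ and in the numbers $1/(1-q_i(tB))$, $i<j$. It is therefore continuous on $[0,1]$. It equals $1-q_j(tB)$ for $t<1$, and hence also for $t=1$.
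\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{piv}, $\operatorname{Re}(p_j/a_{jj})>0$. In particular, for a nonsingular, weakly diagonally dominant real matrix, FFAPINV and ILUFF exist and every pivot has the sign of the corresponding diagonal entry.
\end{corollary}

\begin{proof}
By Theorem \ref{piv}, $p_j/a_{jj}$ is a nonzero point of the disc $|\zeta-1|\le1$.
\end{proof}

Theorem \ref{piv} contains (\ref{old}). This is immediate if the runs for $A$ and $\hat A$ share a pattern. Suppose instead that each follows FFAPINV$(\tau)$ on its own data. Every tested quantity is the value of a series in $\mathcal P$, times a scaling factor whose modulus is the same in both runs. If all earlier discards for $\hat A$ were also made for $A$, then by Lemma \ref{series}(a) the next tested quantity is no larger in modulus for $A$ than for $\hat A$. By induction, every discard for $\hat A$ is also made for $A$. Hence $\hat p_j\ge1/\hat d_j\ge\hat\pi_j>0$.

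\section{Convergence of the ILUFF preconditioner}

Our first bound needs no information about the dropping rule.

\begin{theorem}\label{conv}
Let $A$ be an H-matrix and let $K=LD^{-1}U$ be computed by Algorithm 1 with any pattern. Then
\[
\rho(I-K^{-1}A)\le\rho(|T|)\le\mu(A)^{\nu}<1,
\]
where $\nu=1$ in general and $\nu=2$ if all multipliers are stored. Moreover, $L^{-1}AU^{-1}$ is an H-matrix.
\end{theorem}

\begin{proof}
The first inequality follows from (\ref{defT}). Let $t\ge1$ satisfy $t\mu(A)<1$. By Lemma \ref{series}(b),
\[
|T(B)|\le T(|B|)\le t^{-\nu}\,T(t|B|).
\]
By Lemma \ref{series}(c), $\rho(T(t|B|))<1$. Hence $\rho(|T(B)|)\le t^{-\nu}$, and taking the infimum over $t$ gives the second inequality.

As $\rho(|T|)<1$, there is a vector $v>0$ with $|T|v<v$. So $(I-T)\diag(v)$ is strictly diagonally dominant, and $L^{-1}AU^{-1}=D^{-1}(I-T)$ is an H-matrix.
\end{proof}

We next bring in the drop tolerance. A tolerance is not invariant under scaling, so we call $A$ \emph{normalized} if $a_{ii}=1$ and $|a_{ij}|\le1$ for all $i,j$. Every H-matrix can be normalized without changing $\mu(A)$ or the positions of the nonzeros: choose $v>0$ with $|B|v<v$ and form $\diag(v)^{-1}\Delta^{-1}A\diag(v)$. For a row diagonally dominant matrix it is enough to form $\Delta^{-1}A$.

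\begin{theorem}\label{tol}
Let $A=I-B$ be normalized, let $0<s\le1$, and suppose that $C=(|b_{ij}|^s)$ satisfies $\rho(C)<1$. For any run of Algorithm 1 with tolerance $\tau\in(0,1)$,
\begin{equation}\label{rhotau}
\rho(I-K^{-1}A)\le\tau^{1-s}\rho(C)^{\nu}.
\end{equation}
Furthermore, the iterates (\ref{iter}) and the approximate inverse satisfy
\begin{equation}\label{entry}
|x-x_k|\le\tau^{(1-s)k}(I-C)^{-1}|r_0|,\qquad |A^{-1}-ZDW|\le\tau^{1-s}(I-C)^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
Fix the pattern of the run and put $\theta=\tau^{1-s}$. Since $|B|\le C$, Lemma \ref{series}(c) applies at both $B$ and $C$. In this proof, a series written without an argument is evaluated at $B$.

A series $f\in\mathcal P$ is a sum of monomials, with repetitions allowed. So $|f|\le f(C)$, and also $|f|^s\le f(C)$ by the subadditivity of $y\mapsto y^s$. Writing $|f|=|f|^{1-s}|f|^s$, we obtain
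\begin{equation}\label{interp}
|f|\le\tau\sigma,\ \ \sigma\ge1\quad\Longrightarrow\quad |f|\le\theta\sigma f(C).
\end{equation}

Apply (\ref{interp}) with $\sigma=1$ to the erased entries and to the negatives of the dropped and skipped multipliers. Bound every other factor $f$ by $f(C)$. This gives $|M|\le\theta M(C)$ for $M=X$, $Y$, $G''D$ and $DH''$. By the definition of $N$, it follows that $|N|\le\theta N(C)$.

The matrices $G''$ and $H''$ need more care, because a pivot may have modulus greater than one. Put $\sigma_i=\max\{1,|p_i|\}$ and $S=\diag(\sigma_1,\ldots,\sigma_n)$. Both $|G''_{ji}|$ and $|H''_{ij}|$ are at most $\tau\sigma_i$, so (\ref{interp}) yields
\[
|G''|\le\theta\,G''(C)S,\qquad |H''|\le\theta\,SH''(C).
\]
As $S\ge I$, formula (\ref{V}) gives $|V|\le\theta\,SV(C)S$.

The two factors $S$ are absorbed by the inequality
\begin{equation}\label{absorb}
S|D|S\le D(C).
\end{equation}
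Indeed, if $|p_i|\le1$, it says that $|d_i|\le d_i(C)$. If $|p_i|>1$, then
\[
\sigma_i^2|d_i|=|p_i|\le1+q_i(C)\le\sum_{r\ge0}q_i(C)^r=d_i(C).
\]
Therefore
\begin{equation}\label{major}
|T|\le\theta\,|D|SV(C)S\le\theta\,S^{-1}T(C)S .
\end{equation}
Theorem \ref{conv}, applied to $I-C$ with the same pattern, gives $\rho(T(C))\le\rho(C)^\nu$. This proves (\ref{rhotau}).

From (\ref{absorb}), (\ref{major}) and $S\ge I$ we get $|T^iD|\le\theta^iT(C)^iD(C)$ for all $i\ge0$. By (\ref{defT}) and (\ref{neu}),
\[
x-x_k=U^{-1}T^kUA^{-1}r_0=\sum_{i\ge k}U^{-1}T^iDL^{-1}r_0 .
\]
Since $\theta\le1$, the first bound in (\ref{entry}) follows from (\ref{neu}) evaluated at $C$.

Finally, (\ref{ZW}) gives $U^{-1}=Z+XU^{-1}$ and $L^{-1}=W+L^{-1}Y$. Hence
\[
A^{-1}-ZDW=\sum_{i\ge1}U^{-1}T^iDL^{-1}+XU^{-1}DL^{-1}+ZDL^{-1}Y .
\]
The modulus of each term is at most $\theta$ times its value at $C$. These values add up to $(I-C)^{-1}-(ZDW)(C)\le(I-C)^{-1}$.
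\end{proof}

For sparse matrices, Theorems \ref{conv} and \ref{tol} together give the exact worst case. Let $\mathcal A(m,\mu)$ be the set of normalized matrices, of any order, that have at most $m$ off-diagonal nonzeros in each row and satisfy $\mu(A)\le\mu$.

\begin{theorem}\label{exact}
Let $m\ge1$ be an integer, let $\mu,\tau\in(0,1)$ and $\nu\in\{1,2\}$. If $K$ is computed from $A$ by ILUFF$_\nu(\tau)$, then
\[
\sup_{A\in\mathcal A(m,\mu)}\rho(I-K^{-1}A)=\min\{\mu^{\nu},\tau^{\gamma}\},\qquad
\gamma=\frac{\log(1/\mu)}{\log(m/\mu)} .
\]
The supremum over the M-matrices in $\mathcal A(m,\mu)$ is the same. The upper bound holds for every run with tolerance $\tau$, provided that all multipliers are stored when $\nu=2$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Theorem \ref{conv} gives the bound $\mu^\nu$. For $\mu'>\mu$, choose $v>0$ with $|B|v\le\mu'v$. H\"older's inequality gives, for $0<s\le1$,
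\[
\sum_j|b_{ij}|^sv_j^s\le m^{1-s}(\mu'v_i)^s .
\]
So the matrix $C$ of Theorem \ref{tol} satisfies $\rho(C)\le m^{1-s}\mu^s$. This is less than one when $s>1-\gamma$. Letting $s\downarrow1-\gamma$ in (\ref{rhotau}) gives the bound $\tau^\gamma$.

\medskip
\emph{Construction for the lower bound.} Put
\[
\lambda=\mu/m,\qquad \tau_0=\min\{\tau,\lambda^\nu\},\qquad \xi=\frac{\log\tau_0}{\log\lambda}\ge\nu .
\]
Choose $\eta\in(0,\tau_0)$. If $\xi>\nu$, then $\tau_0=\tau$, and we take $\eta$ so close to $\tau$ that $\eta^{1-1/\lceil\xi\rceil}>\tau$. For $k\ge2$, choose $h_1,\ldots,h_{k-1}\in\{\lfloor\xi\rfloor,\lceil\xi\rceil\}$ and $h_k=\nu$ in such a way that $h=h_1+\cdots+h_k$ satisfies $h/k\to\xi$ as $k\to\infty$.

We define a weighted directed graph with $h$ layers arranged in a cycle. Each layer is a copy of $\{1,\ldots,m\}^{\lceil\xi\rceil}$. Among the layers are $k$ \emph{junctions} $J_1,\ldots,J_k$, and segment $t$ leads from $J_t$ to $J_{t+1}$ in $h_t$ steps, where $J_{k+1}=J_1$. The other layers are called \emph{inner}. In the $r$th step of a segment, each vertex has edges to the $m$ vertices of the next layer that agree with it outside coordinate $r$. Thus two vertices are joined by at most one path within a segment.

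In a segment $t<k$, the edges of the first $h_t-\nu+1$ steps have weight $\eta^{1/(h_t-\nu+1)}$. If $\nu=2$, the edges of its last step have weight one. All edges of segment $k$ have weight $\eta$. The weight of a path is the product of its edge weights. By the choice of $\eta$,
\begin{equation}\label{paths}
\text{a path in segment $t$ with at least $1$ and at most $h_t-\nu$ edges has weight $>\tau$.}
\end{equation}

Number the inner vertices first, so that every edge between them goes from a higher to a lower number. Then number $J_1,\ldots,J_k$ in this order. Let $B$ be the weighted adjacency matrix, and partition $A=I-B$ into blocks $A_{11},A_{12},A_{21},A_{22}$ according to inner and junction vertices. The first block may be empty. The matrix $A_{11}$ is unit lower triangular, and
\[
A_{22}-A_{21}A_{11}^{-1}A_{12}=I-\Gamma,
\]
where $\Gamma_{ij}$ is the weight of the path from $i$ to $j$ through one whole segment, or zero if there is none. The diagonal of $\Gamma$ is zero.

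\medskip
\emph{The computed factors.} We claim that ILUFF$_\nu(\tau)$ returns
\begin{equation}\label{factors}
L=\begin{pmatrix}A_{11}&0\\A_{21}&I\end{pmatrix},\qquad D=I,\qquad
U=\begin{pmatrix}I&A_{11}^{-1}A_{12}\\0&I\end{pmatrix}.
\end{equation}
For inner $j$, induction gives $\alpha_i^{(j)}=0$, $z_j=e_j$, $\beta_i^{(j)}=a_{ji}$ and $p_j=1$. A path through inner vertices of segment $t$ has at most $h_t-2$ edges. By (\ref{paths}) and the uniqueness of paths, nothing nonzero is discarded, so $w_j$ is a row of $(A_{11}^{-1},0)$.

For a junction vertex $j$ and an inner vertex $i$, the multipliers are then the corresponding entries of $A_{11}^{-1}A_{12}$ and $A_{21}$. The nonzero ones are all stored, by (\ref{paths}) if $\nu=1$ and by definition if $\nu=2$. It remains to show that all entries of $L$ and $U$ between distinct junction vertices are zero, and that the junction pivots equal one. We use induction on the junction vertices, so that their vectors $z_i,w_i$ receive updates only from inner vertices.

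Let $\nu=1$. By (\ref{paths}), all these updates are performed and nothing nonzero is erased. Thus $w_i$ is a row of $(-A_{21}A_{11}^{-1},I)$, and $z_i$ is a column of the inverse of the matrix $U$ in (\ref{factors}). The remaining pivots and multipliers are therefore the entries of $I-\Gamma$. The pivots equal one. The multipliers have modulus $0$ or $\eta<\tau$, and are dropped.

Let $\nu=2$. Now there are no edges between junction vertices. For $i\in J_t$, the vector $w_i$ is supported on $i$ and the inner vertices of segment $t$. Every contribution to the last inner layer has weight $\eta<\tau$, and is skipped or erased at once. So $w_iA_{*j}=\delta_{ij}$ for all junction vertices $j$, which gives $p_i=1$ and $\alpha_i^{(j)}=0$. For $i\in J_{t+1}$, the vector $z_i$ is supported on $i$ and the inner vertices of segment $t$. So, for a junction vertex $j>i$, the number $\beta_i^{(j)}=A_{j*}z_i$ can be nonzero only if $j\in J_t$, and then $j>i$ forces $t=k$. But the updates from segment $k$ have multipliers of modulus $\eta$ and are skipped. Hence $z_i=e_i$ and $\beta_i^{(j)}=0$. This proves (\ref{factors}).

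\medskip
\emph{The spectral radii.} By (\ref{factors}), $T=\diag(0,\Gamma)$. From each vertex there are $m^h$ paths going once around the cycle of layers, each of weight $\eta^{k+\nu-1}$. So all row sums of $B^h$ and of $\Gamma^k$ equal $m^h\eta^{k+\nu-1}$. As $k\to\infty$,
\begin{align*}
\mu(A)&=m\,\eta^{(k+\nu-1)/h}\ \to\ m\eta^{1/\xi}<m\lambda=\mu,\\
\rho(I-K^{-1}A)&=m^{h/k}\eta^{(k+\nu-1)/k}\ \to\ m^\xi\eta .
\end{align*}
For large $k$, then, $A$ is an M-matrix in $\mathcal A(m,\mu)$. Finally, $\lambda^\gamma=\mu$, and as $\eta\uparrow\tau_0=\lambda^\xi$ we have
\[
m^\xi\eta\to\mu^\xi=\tau_0^\gamma=\min\{\mu^\nu,\tau^\gamma\}. \qedhere
\]
\end{proof}

For instance, $m=4$ and $\mu=1/2$ give $\gamma=1/3$. With $\tau=10^{-3}$, the worst convergence factor of either variant is exactly $1/10$.

If $A\in\mathcal A(m,\mu)$ also satisfies $\|B\|_\infty\le\mu$, then $\|(I-C)^{-1}\|_\infty\le(1-m^{1-s}\mu^s)^{-1}$ for $1-\gamma<s\le1$. In that case (\ref{entry}) gives bounds in the maximum norm that do not depend on $n$.

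\section{Examples}

In both examples $\tau\in(0,1)$ is arbitrary, and any of the three rules of section 2 may be used.

\begin{example}
Theorem \ref{piv} is sharp. Let $0<c<\tau<a\le1$ and
\[
A=\begin{pmatrix}1&0&-a\\0&1&-c\\-a&c&1\end{pmatrix},\qquad \mu(A)=\sqrt{a^2+c^2}.
\]
The algorithm gives $w_3=(a,0,1)$ and $p_3=1-a^2$, while $\pi_3=1-a^2+c^2$.

If $a^2+c^2\le1$, then $\hat\pi_3=1-a^2-c^2$, so $p_3=(\pi_3+\hat\pi_3)/2$. When $a^2+c^2=1$, this is $\pi_3/2$.

If $a=1$, the algorithm breaks down, although all leading principal minors are positive. Here $\mu(A)=\sqrt{1+c^2}$ can be arbitrarily close to one.
\end{example}

\begin{example}
Theorem \ref{conv} fails if $K^{-1}$ is replaced by the approximate inverse $ZDW$. Let $\tau<a<\sqrt\tau$ and $\varepsilon>0$, and consider the symmetric M-matrix
\[
A=\begin{pmatrix}1&-a&0\\-a&1+a^2&-a\\0&-a&a^2+\varepsilon\end{pmatrix}.
\]
The only nonzero quantities discarded are $z_{13}=w_{31}=a^2$. The pivots are $1,1,\varepsilon$, and $K=A$.

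On the other hand, $W=Z^T$ and $z_3=(0,a,1)^T$, so $z_3^TAz_3=\varepsilon+a^4$. The matrix $ZDWA$ is similar to the symmetric matrix $D^{1/2}Z^TAZD^{1/2}$, whose last diagonal entry is $1+a^4/\varepsilon$. Hence
\[
\rho(I-ZDWA)\ge a^4/\varepsilon,
\]
which is unbounded as $\varepsilon\to0$.
\end{example}

\section{Conclusion}

The FFAPINV algorithm exists for every nonsingular matrix with $\mu(A)\le1$, and on this class discarding can at most halve the modulus of a pivot. For H-matrices the ILUFF preconditioner of Algorithm 1 always defines a convergent iteration, although the approximate inverse computed in the same run need not. On the class $\mathcal A(m,\mu)$ of normalized sparse H-matrices, the worst convergence factor of ILUFF$_\nu(\tau)$ is exactly $\min\{\mu^\nu,\tau^\gamma\}$.

\end{document}
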